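# A Sharp Uncertainty Principle and Sparse Reconstruction beyond the Coherence Bound in Pairs of Orthonormal Rational Function Bases

Claude

*Autonomous unpublished manuscript*

**Abstract.** How sparse can one transfer function be in two orthonormal rational function bases at once? Known uncertainty principles give a bound of order $1/\mu$, where $\mu$ is the mutual coherence, however small the approximation error is. We determine the dependence on the error. For two bases that each repeat at most $d$ poles, the least number of terms with which some function can be approximated in both to a small relative error $\varepsilon$ is of order $\nu^{-1}\log(1/\varepsilon)$, where $\nu\le d\mu$ is the coherence of the poles. The terms may have arbitrary orders. The result holds for all such pairs of small coherence, and under an explicit condition that covers every pair of distinct Laguerre bases. It gives stable uniqueness at every sparsity level. A local version shows that $O(s\log(en/s))$ random frequency samples stably determine all $s$-sparse representations of order $n$. For arbitrary separated pole sequences we prove a weaker principle that is also independent of the orders.

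**Key words:** sparse system representation; orthonormal rational functions; uncertainty principle; Turán–Nazarov inequality; random sampling.

## 1 Introduction

Let two orthonormal bases have mutual coherence $\mu=\sup|\langle\phi,\psi\rangle|$. A nonzero vector cannot have much fewer than $1/\mu$ terms in both [1, 2], and this remains true for approximate expansions [3]. For general bases the bound cannot be improved, as the Dirac comb shows for spikes and sinusoids [4]. Results at higher sparsity usually assume random supports or signs [5].

Orthonormal rational function (ORF) bases, such as the FIR, Laguerre and Kautz bases, are standard models for stable linear systems [6]. Xiong, Chai and Zhang [7, 8] proposed representing a system sparsely in the union of two of them. They proved an uncertainty principle for expansions that are sparse up to a tail of size $\varepsilon$, and studied reconstruction from random frequency samples. Their lower bound on the number of terms tends to $2/\mu$ as $\varepsilon\to0$. This is restrictive for rational bases. The FIR basis and the Laguerre basis with pole $0.8$ have $\mu\ge0.6$, so the uniqueness condition of [7] admits only one term.

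Rational bases have more structure than coherence records. If they have no common pole, a nonzero finite expansion in one is never a finite expansion in the other. Separating the poles makes this quantitative, but with a constant exponential in the *highest order* used. What sparse modelling needs is a constant that depends only on the *number of terms*. We find this constant, up to a factor in the exponent.

Our model is Nazarov's uncertainty principle for the Fourier transform [9], whose constant depends only on the measures of the two supports. His local estimates for sparse polynomials [9, 10] are our main external tool. They concern one basis at a time. We apply them alternately in the two bases, one range of orders after another, so that each term is paid for only a bounded number of times. We know of no earlier bound for a pair of ORF bases that passes the coherence threshold and is independent of the orders.

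The paper makes three contributions.

- An uncertainty principle with the optimal dependence on the error and the poles, valid for all supports, and the resulting stable uniqueness theorem.
- An inequality of Turán–Nazarov type for sums of terms from two bases.
- A sampling bound for stable reconstruction that is linear in the sparsity, up to a logarithm, and places no upper limit on the sparsity.

Section 2 states the uncertainty and uniqueness theorems. Sections 3 and 4 treat reconstruction and the number of measurements. Section 5 proves the central inequality, and Section 6 concludes. The remaining proofs are in Appendices A–C.

## 2 Uncertainty principle and uniqueness for compressible representations

We let $z$ denote the delay, so transfer functions lie in the Hardy space $H^2$ of the unit disc $\mathbb D$. Integrals over the unit circle $\mathbb T$ use normalized arc length $|\cdot|$. We write $\|f\|_V$ for the $L^2(V)$ norm and $\|f\|=\|f\|_{\mathbb T}$. For a finite Blaschke product $A$, put $K_A=H^2\ominus AH^2$.

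Let $A$ and $B$ be Blaschke products of degrees $1\le d_A,d_B\le d$, with zeros $a_i$ and $b_j$ listed with multiplicity. Choose orthonormal bases $\{\phi_i\}$ of $K_A$ and $\{\psi_j\}$ of $K_B$. Then
$$\Phi=\{\phi_iA^k: k\ge0\},\qquad \Psi=\{\psi_jB^k:k\ge 0\}$$
are the generalized orthonormal bases of [6], with system poles $\bar a_i$ and $\bar b_j$. Degree one gives the Laguerre bases, including the FIR basis $A=z$. Degree two gives the Kautz bases.

**Definition 1.** The $k$-th *block* of $\Phi$ is $A^kK_A$. Let $\Sigma_s^A$ be the set of functions with nonzero components in at most $s$ blocks, and define $\Sigma_s^B$ likewise. Put
$$\gamma(s)=\inf_{\|H\|=1}\max\{\operatorname{dist}(H,\Sigma_s^A),\ \operatorname{dist}(H,\Sigma_s^B)\}.$$

Every $s$-term expansion lies in $\Sigma_s^A$, and every element of $\Sigma_s^A$ has at most $ds$ terms.

**Definition 2.** The *pole coherence* is
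$$\nu=\max_{i,j}\frac{\sqrt{(1-|a_i|^2)(1-|b_j|^2)}}{|1-\bar a_ib_j|}.$$
We also put
$$\theta_A=\min_{w\in\mathbb T}\sum_j\frac{1-|A(b_j)|^2}{|w-A(b_j)|^2},\qquad 
\theta_B=\min_{w\in\mathbb T}\sum_i\frac{1-|B(a_i)|^2}{|w-B(a_i)|^2}.$$
The pair is *admissible* if one of the following holds:

(I) $\nu\le\nu_0(d)$, where $\nu_0(d)\in(0,1)$ is a constant fixed in Section 5.3;

(II) $\theta_A\theta_B<1$.

In Theorems 1, 2, 4 and 5, the positive constants $c,C,\delta$ depend only on $d$ under (I), and on $A,B$ under (II). The values of $c$ and $C$ may change from line to line.

**Remark 1.** Either condition excludes a common pole, since a common pole gives $\nu=1$ and $\theta_A,\theta_B\ge1$. Two distinct Laguerre bases always satisfy (II), because $\theta_A=\theta_B=(1-\rho)/(1+\rho)$ with $\rho=|A(b_1)|>0$. For the FIR basis and a Kautz basis with poles $\rho e^{\pm i\varphi}$, we have $\theta_B=(1-\rho^2)/(1+\rho^2)$, and testing $w=\pm1$ gives $\theta_A\le2\theta_B$. So (II) holds whenever $\rho>\sqrt2-1$.

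**Theorem 1 (Uncertainty principle).** *For an admissible pair and every $s\ge1$,*
$$c\,e^{-C\nu s}\le\gamma(s)\le e^{-\nu s}.$$
*Moreover $\nu\le d\mu$, where $\mu$ is the mutual coherence of $\Phi$ and $\Psi$.*

**Proof:** See Appendix A.

In [7], a sequence is $(\varepsilon,s)$-sparse if at most $s$ nonzero entries remain after a tail of $\ell_1$ norm at most $\varepsilon$ is removed. If a unit vector is $(\varepsilon,s)$-sparse in both bases, Theorem 1 gives
$$s\ge\frac c\mu\,\log\frac c\varepsilon .$$
The upper bound in Theorem 1 is obtained from a first-order system.

For fixed $\varepsilon>0$, approximately sparse representations are never literally unique, since a small multiple of a function can be moved from one basis to the other. The appropriate conclusion is an error bound.

**Theorem 2 (Uniqueness).** *Let the pair be admissible and let $F+G=F'+G'$. If $F,F'$ lie within $\varepsilon$ of $\Sigma_s^A$ and $G,G'$ lie within $\varepsilon$ of $\Sigma^B_s$, then*
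$$\|F-F'\|=\|G-G'\|\le Ce^{C\nu s}\varepsilon .$$
*In particular, a transfer function has at most one representation $F+G$ with $\operatorname{dist}(F,\Sigma_s^A)+\operatorname{dist}(G,\Sigma_s^B)=o(e^{-C\nu s})$ as $s\to\infty$. This fails if the rate is replaced by $O(e^{-\nu s})$.*

**Proof:** See Appendix A.

A weaker principle holds without periodicity or admissibility. The Takenaka–Malmquist basis with parameters $a_0,a_1,\dots$ consists of the functions
$$\frac{\sqrt{1-|a_k|^2}}{1-\bar a_kz}\prod_{j<k}\frac{z-a_j}{1-\bar a_jz},\qquad k\ge0.$$

**Theorem 3 (Arbitrary separated poles).** *Let $\mathcal K,\mathcal K'\subset\mathbb D$ be disjoint compact sets with connected complements. Take two Takenaka–Malmquist bases with parameters in $\mathcal K$ and $\mathcal K'$, respectively. If $F$ has at most $s$ terms in the first and $G$ has at most $s$ terms in the second, then*
$$\|F\|+\|G\|\le\exp(C^s)\,\|F-G\|,\qquad C=C(\mathcal K,\mathcal K').$$

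**Proof:** See Appendix C.

Periodic parameters reproduce the blocks of $\Phi$ and $\Psi$. Hence $\gamma(s)>0$ for all $s$ if and only if $\Phi$ and $\Psi$ have no common pole.

## 3 Sparse system reconstruction in pairs of ORF bases

Let $\Sigma_{s,n}$ be the set of pairs $(F,G)\in\Sigma_s^A\times\Sigma_s^B$ whose block indices are less than $n$. For an unknown $(F,G)\in\Sigma_{s,n}$ we observe
$$y_l=F(z_l)+G(z_l)+v_l,\qquad z_l\in\mathbb T,\quad l=1,\dots,m.$$
The errors $v_l$ include noise and discarded tails. We draw the points independently from the probability measure $\omega$ whose density is the normalized group delay
$$p=\frac{|A'|+|B'|}{d_A+d_B}.$$
Put $\|v\|_m^2=m^{-1}\sum_l|v_l|^2/p(z_l)$. We use the noisy form of the problem $(P_0)$ of [7]:
$$(\hat F,\hat G)\in\operatorname*{arg\,min}_{(F',G')\in\Sigma_{s,n}}\big\|\big(y_l-F'(z_l)-G'(z_l)\big)_l\big\|_m. \tag{3.1}$$

Theorem 1 alone would allow the difference of two candidates to hide on a tiny set of frequencies. The next theorem, from which Theorem 1 follows, excludes this. Under (I), let $\tau$ be any number in $[\nu,\nu_0]$. Under (II), let $\tau=1$.

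**Theorem 4.** *Let the pair be admissible. For all $s\ge1$, $F\in\Sigma_s^A$, $G\in\Sigma_s^B$, and every measurable $Z\subset\mathbb T$ with $\omega(Z)\le\delta\tau$,*
$$\|F\|+\|G\|\le Ce^{C\tau s}\,\|F-G\|_{\mathbb T\setminus Z}.$$

## 4 The number of measurements for stable reconstruction

**Theorem 5.** *Let the pair be admissible, let $1\le s\le n$ and $0<\eta<1$, and suppose*
$$m\ge\frac C\tau\Big(s\log\frac{en}{\tau s}+\log\frac1\eta\Big).$$
*With probability at least $1-\eta$, for all $(F,G)\in\Sigma_{s,n}$ and all errors $v$, every solution of (3.1) satisfies*
$$\|\hat F-F\|+\|\hat G-G\|\le C\tau^{-1/2}e^{C\tau s}\|v\|_m .$$

**Proof:** See Appendix B.

**Remark 2.** With $\tau=\nu_0$ or $\tau=1$, we need only $O(s\log(en/s))$ measurements, and the error bound does not depend on $n$. With $\tau=\nu$, the exponent has the optimal order. Indeed, by Appendix A the noise amplification is at least $ce^{\nu s}$ even when the whole frequency response is measured.

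**Remark 3.** The sampling bound in [7] is at least quadratic in $s$. It concerns one fixed support with random signs, and its proof needs $\mu\sqrt{s\log n}$ to be bounded. Theorem 5 has none of these restrictions. However, [7] concerns $\ell_1$ minimization, whereas (3.1) is combinatorial. We make no claim about efficient algorithms.

## 5 Proof of Theorem 4

We use the following results of Nazarov, stated in a slightly weakened $L^2$ form.

**Lemma 1** ([9, 10])**.** *There is an absolute constant $C$ with the following property. If a polynomial $P$ has at most $n$ nonzero coefficients and $W\subset\mathbb T$ has positive measure, then*
$$\|P\|\le(C/|W|)^n\|P\|_W.$$
*If $|W|\ge1/2$, then also*
$$\|P\|\le Ce^{Cn(1-|W|)}\|P\|_W .$$

Applying the lemma to each component extends it to vector coefficients.

### 5.1 Coordinates and growth estimates

Every $f\in H^2$ has a unique expression $f=\sum_i\phi_i\cdot(f_i\circ A)$ with $f_i\in H^2$. We write $\mathbf f=(f_i)_i$. This is the Hambo signal transform [6]. The $k$-th Taylor coefficient of $\mathbf f$ is the coefficient vector of the $k$-th block of $f$. Bold letters always denote these $A$-coordinates. Each estimate below has a mirror image in which $A$ and $B$ are exchanged.

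Put
$$\lambda_j=A(b_j)\neq0,\qquad\Theta(w)=\prod_j\frac{w-\lambda_j}{1-\bar\lambda_jw}.$$
The identity for the modulus of a Blaschke factor gives
$$\log|\Theta(w)|\le\frac{|w|^2-1}2\sum_j\frac{1-|\lambda_j|^2}{|1-\bar\lambda_jw|^2},\qquad|w|\ge1.\tag{5.1}$$

**Lemma 2.** *Let $V\subset\mathbb T$ be measurable.*

*(a) $\|\mathbf f\|_V=\|f\|_{A^{-1}(V)}$.*

*(b) If $G\in K_{B^n}$, the components of $\mathbf G$ lie in $K_{\Theta^n}$.*

*(c) If $G\in\Sigma_t^B$, then $\|\mathbf G\|_V^2\le t\|G\|^2\int_V|\Theta'|$.*

**Proof.** (a) We have $\langle A^kf,f\rangle=\langle w^k\mathbf f,\mathbf f\rangle$ for $k\ge0$. So the image under $A$ of the measure with density $|f|^2$ has density $|\mathbf f|^2$.

(b) The product $B$ divides $\Theta\circ A$. For $h\in H^2$, the inner product of the $i$-th component with $\Theta^nh$ is therefore $\langle G,\phi_i\cdot(\Theta^nh)\circ A\rangle=0$.

(c) On $\mathbb T$ we have $\sum_j|\psi_j|^2=|B'|$, so $|G|^2\le t\|G\|^2|B'|$. Now $|B'|$ is the sum of the Poisson kernels at the $b_j$, and $A$ carries harmonic measure at $b_j$ to harmonic measure at $\lambda_j$. Apply (a). ∎

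We need a two-constants estimate. Suppose $f$ is a vector in $H^2$ with $\|f\|\le1$ and $\|f\|_{\mathbb T\setminus V}\le\varepsilon$, where $0<\varepsilon\le1$. Let $u_V$ be the harmonic measure of $V$. For $|\xi|<1$,
$$\|f(\xi\,\cdot)\|_W\le2\sqrt\varepsilon\qquad\text{if }u_V(\xi w)\le\tfrac12\text{ for all }w\in W.\tag{5.2}$$
Indeed, the outer function $O$ with $|O|=\varepsilon^{u_V}$ satisfies $\|Of\|\le2\varepsilon$ and $|O(\xi w)|\ge\sqrt\varepsilon$ on $W$.

**Lemma 3.** *Let $\Omega$ be a finite Blaschke product, and let $f$ have components in $K_\Omega$.*

*(a) For $|\xi|\ge1$, we have $\|f(\xi\,\cdot)\|_W\le\|f\|\sup_{w\in W}|\Omega(\xi w)|$.*

*(b) Suppose $\|f\|\le1$, $\|f\|_{\mathbb T\setminus V}\le\varepsilon\le1$ and $|V|\le\eta/8$, where $0<\eta\le1$. Then*
$$\|f((1+\eta)\,\cdot)\|\le2\sqrt\varepsilon\sup_{|w|=1+\eta}|\Omega(w)|.$$

*(c) If $F\in K_{A^n}$ and $G\in K_{B^n}$, then $\mathbf F-\mathbf G$ has components in $K_{(w\Theta)^n}$. If all poles of $\Theta$ lie in $|w|<R$, then $\|F\|\le\|(\mathbf F-\mathbf G)(R\,\cdot)\|$.*

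**Proof.** The quotient $f/\Omega$ lies in the Hardy space of the exterior disc and has modulus $|f|$ on $\mathbb T$. This gives (a). The Poisson kernel at radius $1/(1+\eta)$ is at most $3/\eta$, so the reflected form of (5.2) gives (b).

In (c), the first assertion follows from Lemma 2(b). The function $\mathbf G$ is analytic in $|w|\ge R$ and vanishes at infinity. Its Laurent series on $|w|=R$ thus has only negative powers, while $\mathbf F$ is a polynomial. ∎

### 5.2 Isolating a range of orders

For an integer $r\ge1$ and $0<\zeta\le1/4$, consider the Euler summation operator of order $r$,
$$L_\zeta f(w)=\sum_{j<r}\frac{f^{(j)}((1-\zeta)w)}{j!}(\zeta w)^j.$$
It multiplies the $k$-th Taylor coefficient by
$$\ell_\zeta(k)=\Pr\{\operatorname{Bin}(k,\zeta)<r\}.$$
Let $\mathcal M_\varrho(f)$ be the supremum of $\|f(\xi\,\cdot)\|_W$ over the circle $|\xi-(1-\zeta)|=\varrho\zeta$. Cauchy's formula and Minkowski's inequality give
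$$\|L_\zeta f\|_W\le2^r\mathcal M_{1/2}(f),\tag{5.3}$$
$$\|f-L_\zeta f\|_W\le\frac{\varrho^{-r}}{1-1/\varrho}\,\mathcal M_\varrho(f)\qquad(\varrho>1).\tag{5.4}$$
For (5.4), the function $\xi\mapsto f(\xi w)$ must be analytic on the closed disc bounded by that circle, for each $w\in W$.

We argue by contradiction. Put $r=\lceil M(1+\tau s)\rceil$, where the large constant $M$ is chosen last, and assume
$$\|F\|+\|G\|=1,\qquad\|F-G\|_{\mathbb T\setminus Z}\le16^{-r}.\tag{5.5}$$
Theorem 4 follows once (5.5) is shown to be impossible. Write $F_J$ and $G_J$ for the parts of $F$ and $G$ with block indices in $J$, each in its own basis. Let $S$ be the set of nonzero blocks of $F$.

Put $V=A(Z)$. Then $|V|\le\int_Z|A'|\le2d\delta\tau$, and Lemma 2(a) gives $\|\mathbf F-\mathbf G\|_{\mathbb T\setminus V}\le16^{-r}$. Let $V^*$ be the set of $w\in\mathbb T$ such that $u_V(\xi w)>1/2$ for some $\xi\in\mathbb D$ with $|1-\xi|\le3(1-|\xi|)$. The nontangential maximal theorem gives $|V^*|\le C\delta\tau$.

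For $4r\le X<X'$, define the band-pass filter
$$\chi=L_{\zeta'}-L_\zeta,\qquad\zeta=r/X,\quad\zeta'=r/(4X').$$

**Lemma 4.** *The operator $\chi$ is a contraction on $H^2$. Let $W\subset\mathbb T\setminus V^*$, and suppose $\|P\|\le D\|P\|_W$ for every polynomial with exponents in $S\cap(X/8,32X')$. Then*
$$\|F_{[X,X')}\|\le4D\big(\|\chi\mathbf G\|_W+5\cdot2^{-r}\big).$$

**Proof.** The multiplier $\chi(k)=\ell_{\zeta'}(k)-\ell_\zeta(k)$ lies in $[0,1]$.

For $X\le k\le X'$, Markov's inequality gives $\ell_{\zeta'}(k)\ge3/4$. Also $\ell_\zeta(k)\le1/2$, since a binomial median is at least the integer part of the mean [11]. Hence $\chi(k)\ge1/4$.

For $k\le X/8$ we have $\chi(k)\le\binom kr\zeta^r\le(e/8)^r$. For $k\ge32X'$ we have $\chi(k)\le2^r(1-\zeta'/2)^k\le2^re^{-4r}$. Both bounds are at most $2^{-r}$. It follows that
$$\tfrac14\|F_{[X,X')}\|\le D\big(\|\chi\mathbf F\|_W+2^{-r}\big).$$
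The circles defining $\mathcal M_{1/2}$ lie in the region $|1-\xi|\le3(1-|\xi|)$. So (5.2) and (5.3) give
$$\|\chi(\mathbf F-\mathbf G)\|_W\le2\cdot2^r\cdot2\cdot4^{-r}=4\cdot2^{-r}.\qquad∎$$

### 5.3 Pairs satisfying (I)

Take $\delta=1/(16d)$. We choose a large constant $\Lambda=\Lambda(d)\geq 1$, then a small $\nu_0$, and then $M$. The constants $C$ in this subsection depend only on $d$, and not on $\Lambda$ or $M$. Put
$$\Delta=\Lambda\tau,\qquad N=r/\Delta .$$

Since $1-\prod x_i\le\sum(1-x_i)$ for $x_i\in[0,1]$, we have $1-|\lambda_j|^2\le d\tau^2$. For small $\nu_0$, the pole $1/\bar\lambda_j$ is therefore within $\tau/2$ of $w_j=\lambda_j/|\lambda_j|$. Define
$$U=\{w\in\mathbb T:\min_j|w-w_j|\le10\Delta\},\qquad 
W=\{w\in\mathbb T:\min_j|w-w_j|\ge20\Delta\}\setminus V^*.$$
Then $1-|W|\le C\Delta\le1/2$ for small $\nu_0$.

*Step 1: the contribution of $G$.* Let $X\ge N$ and $X'\ge2X$, so that $\zeta\le\Delta$. We split $G$ at the indices $2X$ and $X'$. The top part contributes at most $\|G_{\ge X'}\|$ to $\|\chi\mathbf G\|_W$.

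For the bottom part, write $\chi=(1-L_\zeta)-(1-L_{\zeta'})$ and use (5.4) with $\varrho=4$. The relevant points $\xi w$ have modulus at most $1+3\zeta$ and are at distance at least $14\Delta$ from the poles. By (5.1), $\log|\Theta(\xi w)|\le C\zeta/\Lambda^2$. The components of $\mathbf G_{<2X}$ lie in $K_{\Theta^n}$ with $n\le3X$. Lemma 3(a) now gives $\mathcal M_4\le e^{Cr/\Lambda^2}\le2^r$ for large $\Lambda$. Thus
$$\|\chi\mathbf G_{<2X}\|_W\le3\cdot2^{-r}.$$

Let $g=\mathbf G_{[2X,X')}$ be the middle part, and let $t$ be the number of nonzero blocks of $G_{[2X,X')}$. With $\Pi_+$ the projection onto $H^2$, write
$$g=\Pi_+(1_Ug)+\Pi_+(1_{\mathbb T\setminus U}\,g).$$
The first term is a Cauchy integral, analytic off $U$, whose $L^2$ means on circles centred at $0$ are at most $1$. By (5.4) it contributes at most $3\cdot4^{-r}$. Since $\int_{\mathbb T\setminus U}|\Theta'|\le C\tau^2/\Delta\le C\tau$, Lemma 2(c) bounds the norm of the second term by $C\sqrt{\tau t}\,\|g\|$. Altogether,
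$$\|\chi\mathbf G\|_W\le\|G_{\ge X'}\|+C\sqrt{\tau t}\,\|G_{[2X,X')}\|+C2^{-r}.\tag{5.6}$$

*Step 2: all orders above $N$.* Put $X_j=2^jN$ for $j\ge0$. Let $n_j$ be the total number of nonzero blocks of $F$ and $G$ with index in $(X_j/8,64X_j)$. Then $\sum n_j\le18s$. Define
$$T_j=\|F_{\ge X_j}\|+\|G_{\ge X_j}\|+2^{-r}.$$

For an integer interval $J=[j,j')$, put $n_J=\sum_{i\in J}n_i$. By Lemma 1, we may apply Lemma 4 with $X=X_j$, $X'=X_{j'}$ and $D=Ce^{C\Delta n_J}$. Insert (5.6) and add the mirror inequality.

If $J$ has one element, the middle term of (5.6) is absent. If $\Delta n_J\le\kappa$ for a sufficiently small $\kappa=\kappa(d)$, then $D\le C$ and $\tau t\le\kappa$, so that term can be absorbed on the left. In either case,
$$T_j\le Ce^{C\Delta n_J}\,T_{j'}.\tag{5.7}$$

Choose $j_0$ so that $X_{j_0}$ exceeds all indices present. Partition $[0,j_0)$ from left to right, each time taking the longest interval with $\Delta n_J\le\kappa$, or a singleton if there is none. The sum of $\Delta n_J$ over any two consecutive intervals exceeds $\kappa$. So there are at most $1+C\Delta s$ intervals. Multiplying the inequalities (5.7), and using $\Delta s\le\Lambda r/M$, we obtain
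$$T_0\le Ce^{C\Delta s}2^{-r}\le e^{-r/2}$$
when $M$ is large in terms of $\Lambda$.

*Step 3: the orders below $N$.* Put $E=F_{<N}-G_{<N}$. Then $\|E\|\le1$ and $\|\mathbf E\|_{\mathbb T\setminus V}\le2e^{-r/2}$, with $|V|\le\tau/8$. The circle $|w|=1+\tau$ encloses all poles of $\Theta$, and on it $\log|w\Theta|\le C\tau$ by (5.1). Lemma 3(b) and (c) give
$$\|F_{<N}\|\le Ce^{-r/4}e^{C\tau N}=Ce^{-r/4+Cr/\Lambda}\le Ce^{-r/8}$$
for large $\Lambda$. The same bound holds for $G_{<N}$. Hence $\|F\|+\|G\|\le Ce^{-r/8}$, which contradicts (5.5) for large $M$.

### 5.4 Pairs satisfying (II)

Now $\tau=1$, and constants may depend on $A$ and $B$ but not on $M$. We write $o(r)$ for a quantity whose ratio to $r$ tends to zero as $M\to\infty$, uniformly in $s$. Note that $s=o(r)$. By (II), we can choose $q>1$ and $\alpha>0$ with
$$q^2\theta_A<\alpha<1/(q^2\theta_B).$$

**Lemma 5.** *There are an arc $I$ and $\zeta_0\in(0,1/4]$ with the following property. For every filter order $r'$, every $\zeta\le\zeta_0$, and every $f\in K_{\Theta^n}$ with $n\le q^2r'/(\alpha\zeta)$,*
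$$\|f-L_\zeta f\|_I\le Ce^{-cr'}\|f\|.$$

**Proof.** Choose $\theta>\theta_A$ with $\beta:=q^2\theta/\alpha<1$. Take a point of $\mathbb T$ at which the minimum defining $\theta_A$ is attained. By (5.1), $\log|\Theta(w)|\le\theta(|w|-1)$ for $|w|\ge1$ near this point. Let $I$ be a short arc around it, and fix $\eta>0$ with $\log(1+\eta)>\beta\eta$. For small $\zeta_0$, Lemma 3(a) gives
$$\mathcal M_{1+\eta}(f)\le e^{n\theta\eta\zeta}\|f\|\le e^{\beta\eta r'}\|f\|.$$
Apply (5.4). ∎

The mirror statement holds with $\alpha$ replaced by $1/\alpha$. We use the same $\zeta_0$ for both, and assume $c\le\log2$. For $j\in\mathbb Z$ put
$$X_j=\alpha q^jN,\qquad Y_j=q^jN,$$
where $N$ is a fixed multiple of $r$ such that $r/X_0$ and $r/Y_0$ are at most $\zeta_0$.

*Step 1: the high orders.* Take $W=I\setminus V^*$, so that $|W|\ge|I|/2$ for small $\delta$. For $j\ge0$, use Lemma 4 with $X=X_j$ and $X'=X_{j+1}$. For large $M$ we have $\lceil Y_{j+1}\rceil\le Y_{j+2}=q^2X_j/\alpha$, so Lemma 5 yields
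$$\|\chi\mathbf G\|_W\le\|G_{\ge Y_{j+1}}\|+Ce^{-cr}.$$

Let $n_j$ count the nonzero blocks of $F$ in $(X_j/8,32X_{j+1})$ and those of $G$ in $(Y_j/8,32Y_{j+1})$. Put
$$T_j=\|F_{\ge X_j}\|+\|G_{\ge Y_j}\|+e^{-cr}.$$
Lemmas 1 and 4 and their mirror images give $T_j\le C^{n_j}T_{j+1}$. This also holds when $n_j=0$, since then $T_j=T_{j+1}$. As $\sum n_j\le Cs$, we get $T_0\le C^se^{-cr}\le e^{-cr/2}$ for large $M$.

*Step 2: removing the exceptional set.* Put $E=F_{<X_0}-G_{<Y_0}$. The components of $\mathbf E$ lie in $K_{(w\Theta)^n}$ with $n\le Cr$. Let $\eta>0$ be so small that $\Theta$ is analytic in $|w|\le1+2\eta$, and take $\delta\le\eta/(16d)$. By Lemma 3(b),
$$\|E\|\le\|\mathbf E((1+\eta)\,\cdot)\|\le Ce^{-cr/4+C\eta r}.$$
We fix $\eta$ small enough, and then $\delta$. For some $c_1>0$ and all large $M$,
$$\|E\|\le e^{-c_1r},\qquad T_0\le e^{-c_1r}.\tag{5.8}$$

*Step 3: lowering the order further.* The filter errors of Step 1 are too large for use at low orders. The following estimate has no additive error.

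**Lemma 6.** *Fix $j<0$. Let $F'\in\Sigma_s^A$ have indices below $X_{j+1}$, and let $G'\in\Sigma_s^B$ have indices below $Y_{j+1}$. For large $M$,*
$$\|F'_{\ge X_j}\|+\|G'_{\ge Y_j}\|\le e^{o(r)}\|F'-G'\|.$$

**Proof.** Let $S'$ be the block support of $F'$, and fix $x\in S'$ with $x\ge X_j$. Let $f=\sum f_kw^k$ be a component of $\mathbf G'$. As in the proof of Turán's lemma, we cancel the other indices with a multiplier:
$$h(k)=\prod_{l\in S'\setminus\{x\}}\frac{k-l}{x-l},\qquad Q(w)=\sum_kh(k)f_kw^k=f_xw^x+Q_1(w).$$

The Taylor sequences of $K_{\Theta^n}$ are exactly the sums $\sum_\lambda p_\lambda(k)\bar\lambda^k$. Here $\lambda$ runs over the distinct zeros of $\Theta$, and $p_\lambda$ is a polynomial of degree less than $n$ times the multiplicity of $\lambda$. Therefore $Q\in K_{\Theta^n}$ with $n=\lceil Y_{j+1}\rceil+s$, and $n\le Y_{j+2}$ for large $M$.

Apply Lemma 5 with $r'=\lfloor\zeta_0X_j\rfloor$ and $\zeta=r'/X_j$. Since $1-\ell_\zeta(x)\ge1/2$,
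$$\tfrac12|I|^{1/2}|f_x|\le\|Q_1\|+Ce^{-cr'}\|Q\|.$$
As $r'\to\infty$ with $M$, it follows that $\|Q\|\le C\|Q_1\|$.

Fix $R>1$ smaller than the moduli of the poles of $\Theta$. By Lemma 3(a), the coefficients of $Q$ beyond an index $N'$ have norm at most $R^{-N'}C^n\|Q\|$. If the integer $N'\ge x$ is a sufficiently large fixed multiple of $r$, this tail can be absorbed.

The coefficients of $Q_1$ vanish on $S'$. Off $S'$, the numbers $f_k$ are coefficients of $\mathbf G'-\mathbf F'$. Hence
$$|f_x|\le\|Q\|\le C\max_{0\le k\le N'}|h(k)|\,\|F'-G'\|.$$
On each side of $x$, the distances $|x-l|$ are distinct positive integers. So
$$\max_{0\le k\le N'}|h(k)|\le\binom{N'+s}{s}^2\le(CM)^{2s}=e^{o(r)}.$$
The corresponding coefficient of $\mathbf F'$ differs from $f_x$ by at most $\|F'-G'\|$. Sum over the at most $ds$ coefficients and add the mirror estimate. ∎

Fix an integer $J\geq 1$. Starting from (5.8), apply Lemma 6 for $j=-1,\dots,-J$, each time discarding the top parts. The remaining functions $F''=F_{<X_{-J}}$ and $G''=G_{<Y_{-J}}$ satisfy
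$$\|F''-G''\|+\|F-F''\|+\|G-G''\|\le e^{-c_1r+o(r)}.$$
They have at most $n\le Cq^{-J}r+1$ blocks, all with indices below $n$. Lemma 3(a) and (c), on a fixed circle enclosing the poles, give
$$\|F''\|+\|G''\|\le C^n\|F''-G''\|.$$
Choose $J$ so that $C^n\le Ce^{c_1r/2}$, and then take $M$ large. We obtain $\|F\|+\|G\|\le Ce^{-c_1r/2+o(r)}<1$, contradicting (5.5). This proves Theorem 4. ∎

## 6 Conclusion

For admissible pairs, the coherence of the poles determines the rate at which simultaneous sparse approximation can improve: the best error with $s$ blocks is $\exp(-\Theta(\nu s))$ once $\nu s$ is large. Sparse representations are therefore stably identifiable at every sparsity level, from nearly linearly many frequency samples.

Two questions remain open. We do not know whether $\exp(C^s)$ can be replaced by $C^s$ for all pairs in Theorem 3. We also do not know whether an efficient algorithm attains the guarantee of Theorem 5.

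## Appendix A. Proofs of Theorems 1 and 2

**Proof of Theorem 1.** Let $\|H\|=1$, and let $F\in\Sigma^A_s$ and $G\in\Sigma_s^B$ lie within $\varepsilon$ of $H$. Apply Theorem 4 with $Z=\emptyset$, taking $\tau=\nu$ under (I). Under (II), $\nu>0$ is a constant of the pair and can be absorbed into $C$. In both cases $2(1-\varepsilon)\le Ce^{C\nu s}\,2\varepsilon$, which gives the lower bound.

Let $k_a=\sqrt{1-|a|^2}/(1-\bar az)$, and let the zeros $a$ of $A$ and $b$ of $B$ attain $\nu$. The unit vectors $k_a\in K_A$ and $k_b\in K_B$ satisfy $|\langle k_a,k_b\rangle|=\nu$. Expanding them in $\{\phi_i\}$ and $\{\psi_j\}$ gives $\nu\le d\mu$.

Let $x$ be the hyperbolic midpoint of $a$ and $b$. Its pseudohyperbolic distance $\rho$ to either point satisfies $2\rho/(1+\rho^2)=\sqrt{1-\nu^2}$. Hence $\rho^2=(1-\nu)/(1+\nu)\le e^{-2\nu}$, and
$$\operatorname{dist}(k_x,K_{A^s})=|A(x)|^s\le e^{-\nu s},\qquad\operatorname{dist}(k_x,K_{B^s})=|B(x)|^s\le e^{-\nu s}.$$
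Since $K_{A^s}\subset\Sigma_s^A$ and $K_{B^s}\subset\Sigma_s^B$, the upper bound follows. ∎

If $A$ and $B$ have real coefficients, one of $k_x+k_{\bar x}$ and $i(k_x-k_{\bar x})$ gives a real-rational example, at the cost of a factor $\sqrt2$. If $F$ and $G$ are the two projections of $k_x$ above, the representations $(F,0)$ and $(0,G)$ have sums within $2e^{-\nu s}$ of each other. This gives the claim in Remark 2.

**Proof of Theorem 2.** The function $F-F'=G'-G$ lies within $2\varepsilon$ of both $\Sigma_{2s}^A$ and $\Sigma_{2s}^B$. Its norm is therefore at most $2\varepsilon/\gamma(2s)$. Letting $s\to\infty$ gives the uniqueness statement. The two representations $k_x+0=0+k_x$ prove the last assertion. ∎

## Appendix B. Proof of Theorem 5

We use the small-ball method; see [12]. Let $C_se^{\phantom{}}$ denote the constant $Ce^{2C\tau s}$ of Theorem 4 at sparsity $2s$, and put $\varepsilon=1/(2C_s)$. For $(F,G)\in\Sigma_{2s,n}$ with $\|F\|+\|G\|=1$, define
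$$Z_{F,G}=\{z\in\mathbb T:|F(z)+G(z)|^2>\varepsilon^2p(z)\}.$$
We have $\|F+G\|_{\mathbb T\setminus Z_{F,G}}\le\varepsilon$. Theorem 4 therefore forces $\omega(Z_{F,G})>\delta\tau$.

There are at most $(en/s)^{4s}$ pairs of supports. For each pair, membership of a given point in $Z_{F,G}$ is a quadratic inequality in at most $8ds$ real variables. By Warren's bound [13], $k\ge D$ quadratic polynomials in $D$ variables have at most $(Ck/D)^D$ sign patterns. So the sets $Z_{F,G}$ cut out at most
$$\mathcal N=(en/s)^{4s}(Cm/s)^{8ds}$$
subsets of any $2m$ points.

The relative Vapnik–Chervonenkis inequality [14] states that, for such a class and the empirical measure $\omega_m$,
$$\Pr\Big\{\sup_Z\frac{\omega(Z)-\omega_m(Z)}{\sqrt{\omega(Z)}}>t\Big\}\le4\mathcal Ne^{-mt^2/4}.$$
Take $t=\sqrt{\delta\tau}/2$. The hypothesis on $m$ makes the right side at most $\eta$. Outside this event, every $Z_{F,G}$ contains at least $\delta\tau m/2$ sample points. By homogeneity,
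$$\big\|\big((F+G)(z_l)\big)_l\big\|_m\ge\varepsilon\sqrt{\delta\tau/2}\,\big(\|F\|+\|G\|\big)\qquad\text{for all }(F,G)\in\Sigma_{2s,n}.$$
Apply this to $(\hat F-F,\hat G-G)$. By minimality in (3.1), the left side is then at most $2\|v\|_m$. ∎

Since $|Z_{F,G}|\ge\delta\tau/\max p$, the proof also works for uniformly distributed points, with constants depending on $A$ and $B$. Each $Z_{F,G}$ is a union of $O(dn)$ arcs, so it works as well for independent uniform samples from an equispaced grid of $Cn/\tau$ or more points.

## Appendix C. Proof of Theorem 3

Denote the two bases by $\{\phi_k\}$ and $\{\psi_l\}$. Let $A_k$ and $B_l$ be the Blaschke products formed from their first $k$ and $l$ parameters. Put $\tilde f(z)=\overline{f(1/\bar z)}/z$. We first prove three estimates.

*(i) If all indices are below $n$, then $\|F\|+\|G\|\le C^n\|F-G\|$.*

The functions $\tilde F$ and $\tilde G$ vanish at infinity and have their poles in $\mathcal K$ and $\mathcal K'$, respectively. The function $A_nB_n(\tilde F-\tilde G)$ lies in $H^2$ and has norm $\|F-G\|$. So $|\tilde F-\tilde G|\le C^n\|F-G\|$ on a fixed cycle in $\mathbb D$ that surrounds $\mathcal K$ but not $\mathcal K'$. Cauchy's formula over this cycle recovers $\tilde F$ on $\mathbb T$, and the bound follows.

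*(ii) If $l\ge C(k+1)$, then $|\langle\phi_k,\psi_l\rangle|\le Ce^{-cl}$, and symmetrically.*

Move the contour in $\oint\psi_l\tilde\phi_k\,dz$ to a fixed circle in $\mathbb D$ enclosing $\mathcal K\cup\mathcal K'$. There $|\psi_l|\le Ce^{-cl}$ and $|\tilde\phi_k|\le C^{k+1}$.

*(iii) For $k+l\geq 1$, we have $|\langle\phi_k,\psi_l\rangle|\le C(k+l)^{-c}$.*

This inner product is an oscillatory integral with a uniformly smooth amplitude and phase $(k+l)\varphi=\arg A_k-\arg B_l$. The derivative $\varphi'$ has the form $\int\mathcal P_a\,d\pi_1(a)-\int\mathcal P_b\,d\pi_2(b)$. Here $\mathcal P$ is the Poisson kernel, and $\pi_1,\pi_2$ are positive measures on $\mathcal K,\mathcal K'$ whose masses sum to one.

All functions of this form are real analytic, and they form a compact subset of $C^\infty(\mathbb T)$. None vanishes identically. Otherwise $\pi_1$ and $\pi_2$ would agree on polynomials, although by Runge's theorem polynomials approximate the indicator of either compact set uniformly on their union.

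By compactness, there is an integer $j_0$ such that $\sum_{1\le j\le j_0}|\varphi^{(j)}|\ge c$ everywhere, uniformly over the family. A partition of unity, integration by parts and van der Corput's lemma [15, Ch. VIII] give (iii).

By (iii), there is $n_0$ with $s\le n_0\le(Cs)^C$ such that $|\langle\phi_k,\psi_l\rangle|\le1/(2s)$ for $k,l\ge n_0$. Fix a large integer $M$. Among the intervals $[M^in_0,M^{i+1}n_0)$ with $0\le i\le2s$, at least one contains no index of $F$ or $G$. Call it $[n,Mn)$.

Split $F-G=E_1+E_2$ into the terms below and above this interval. Let $x_1$ and $x_2$ be the $\ell_2$ norms of their coefficients. Then (i) and the choice of $n_0$ give
$$\|E_1\|\ge C^{-n}x_1,\qquad\|E_2\|^2\ge x_2^2/2.$$
By (ii) and the orthogonality within each basis,
$$|\langle E_1,E_2\rangle|\le Cse^{-cMn}x_1x_2\le\tfrac12\|E_1\|\|E_2\|$$
for large $M$. Hence $\|F-G\|^2\ge\frac12(\|E_1\|^2+\|E_2\|^2)$, and so $\|F\|+\|G\|\le C^n\|F-G\|$. Finally, $n\le M^{2s}n_0\le C^s$. ∎
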